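\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[Convergence rates of the proximal ADMM]
{Short proofs of convergence rates for the proximal alternating direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}


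\begin{abstract}
We give short, self-contained proofs of the two main results of Q.~Jin on the proximal
alternating direction method of multipliers (ADMM) in Hilbert spaces. For two-block convex
minimization, one comparison inequality and a doubling argument yield the non-ergodic,
linear and H\"older rates; one exponent in the original statement has to be corrected.
For linear ill-posed problems with noise level $\delta$, the rate $O(\delta^{1/4})$ follows
from two applications of Pythagoras' theorem. One further estimate improves it, under the
same hypotheses and stopping rule, to the order optimal rate $O(\delta^{1/2})$, which Jin
left open.
\end{abstract}

\maketitle

\section{\bf Introduction}

The alternating direction method of multipliers (ADMM) goes back to Glowinski and Marrocco
\cite{GlM} and to Gabay and Mercier \cite{GaM}. Jin \cite{Jin} studied its proximal version in
Hilbert spaces in two roles, as a solver for convex programs and as a regularization method,
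and proved a main convergence rate theorem for each \cite[Theorems 2.9 and 3.2]{Jin}. The
purpose of this paper is to simplify the proofs of both.

The first part concerns the problem
\begin{equation}\label{prob}
\min\{H(x,y):=f(x)+g(y)\ :\ Ax+By=c\}
\end{equation}
with convex $f,g$ and linear $A,B$. Given $\rho>0$ and positive semi-definite operators
$P,Q$, the proximal ADMM reads
\begin{equation}\label{alg}
\begin{split}
x^{k+1}&\in\arg\min_x\Big\{f(x)+\ip{\la^k}{Ax}+\frac\rho2\|Ax+By^k-c\|^2+\frac12\|x-x^k\|_P^2\Big\},\\
y^{k+1}&\in\arg\min_y\Big\{g(y)+\ip{\la^k}{By}+\frac\rho2\|Ax^{k+1}+By-c\|^2+\frac12\|y-y^k\|_Q^2\Big\},\\
\la^{k+1}&=\la^k+\rho(Ax^{k+1}+By^{k+1}-c).
\end{split}
\end{equation}
He and Yuan \cite{HY} showed for $Q=0$ that the step lengths decrease in a suitable
semi-norm. Davis and Yin \cite{DaY} obtained the rate $o(1/\sqrt k)$ for the objective and
constraint errors when $P=Q=0$. Linear rates in finite dimensions appear in
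\cite{DeY,LYZZ,YH}. Jin treated arbitrary $P,Q$ in Hilbert spaces and added sublinear rates
under H\"older metric subregularity. The shortest related arguments that we know regard
ADMM as a proximal point method with a degenerate preconditioner \cite{BS,DLY,LY,SYZZ};
for averaged maps, H\"older rates are given in \cite{BLT}. That route reorders or changes the
variables, so its estimates would still have to be transferred to the iterates and the
semi-norm of \cite{Jin}.

In Section \ref{sect2} we work with \eqref{alg} as it stands. A single comparison of two
sequences of iterates replaces the three separate computations in
\cite[Proposition 2.1, Lemmas 2.3 and 2.4]{Jin}. We then estimate the step lengths first and
the distance to the limit afterwards, which removes the lemma on nonlinear recurrences
quoted there. One estimate printed in \cite[Theorem 2.9(ii)]{Jin} is false.
Remark \ref{rk:exp} gives a counterexample, and we prove that estimate with the exponent
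that the argument in \cite{Jin} actually yields.

The second part concerns the ill-posed problem
\begin{equation}\label{inv}
\min\{f(Lx)\ :\ Ax=b,\ x\in\CC\cap\dom(L)\},
\end{equation}
where only data $b^\delta$ with $\|b^\delta-b\|\le\delta$ are available. For
$\rho_1,\rho_2,\rho_3>0$, the proximal ADMM of Jiao, Jin, Lu and Wang \cite{JJLW1,JJLW2} is
\begin{equation}\label{alg2}
\begin{split}
z^{k+1}&=\arg\min_{z\in\dom(L)}\Big\{\ip{\la^k}{Az}+\ip{\mu^k}{Lz}+\ip{\nu^k}{z}
 +\frac{\rho_1}2\|Az-b^\delta\|^2\\
&\hspace{2.6cm}+\frac{\rho_2}2\|Lz-y^k\|^2+\frac{\rho_3}2\|z-x^k\|^2+\frac12\|z-z^k\|_Q^2\Big\},\\
y^{k+1}&=\arg\min_y\Big\{f(y)-\ip{\mu^k}{y}+\frac{\rho_2}2\|Lz^{k+1}-y\|^2\Big\},\\
x^{k+1}&=\arg\min_{x\in\CC}\Big\{-\ip{\nu^k}{x}+\frac{\rho_3}2\|z^{k+1}-x\|^2\Big\},\\
\la^{k+1}&=\la^k+\rho_1(Az^{k+1}-b^\delta),\\
\mu^{k+1}&=\mu^k+\rho_2(Lz^{k+1}-y^{k+1}),\\
\nu^{k+1}&=\nu^k+\rho_3(z^{k+1}-x^{k+1}).
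\end{split}
\end{equation}
Under a source condition, Jin proved that stopping after $k_\delta\sim\delta^{-1}$ steps
gives the error $O(\delta^{1/4})$. He reported numerical evidence for $O(\delta^{1/2})$ and
left that rate open \cite[Remark 3.1 and Example 3.1]{Jin}. Estimates of the optimal order
are known for other schemes, among them the augmented Lagrangian method \cite{FS}, dual
gradient descent \cite{MRVV} and averages of primal-dual iterates \cite{MBR,MMRV}.

In Section \ref{sect3} we write \eqref{alg2} in terms of one orthogonal projection, in the
manner of Spingarn's method of partial inverses \cite{Sp}. Both energy estimates then become
instances of Pythagoras' theorem, and the discrete Gronwall lemma of \cite{Jin} is not
needed. Having proved Jin's theorem in this way, we obtain $O(\delta^{1/2})$ for the last
iterate by also following the value of the Lagrangian. To our knowledge this last result is new.

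We end the introduction by fixing notation. All spaces are real Hilbert spaces. For a bounded,
self-adjoint, positive semi-definite operator $D$ we set $\|u\|_D^2:=\ip{u}{Du}$ and write
$\dist_D$ for the distance in this semi-norm. The symbol $\Delta$ denotes the backward
difference, as in $\Delta u^k=u^k-u^{k-1}$, and $\iota_\CC$ is the indicator function of $\CC$.
The modulus of convexity $\sigma_f\ge0$ of a convex function $f$ is normalized so that
\begin{equation}\label{sub}
f(y')\ge f(y)+\ip{\xi}{y'-y}+\sigma_f\|y'-y\|^2,\qquad \xi\in\partial f(y).
\end{equation}
Thus $\partial f$ is monotone with modulus $2\sigma_f$, and strong convexity means
$\sigma_f>0$. The letter $C$ denotes positive constants, possibly different at each
occurrence, which do not depend on the iteration index or on the noise.

\section{\bf Proximal ADMM for convex minimization problems}\label{sect2}

For $u=(x,y,\la)$ define
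\[
F(u):=\big(\partial f(x)+A^*\la\big)\times\big(\partial g(y)+B^*\la\big)\times\{c-Ax-By\}.
\]
Then $S:=F^{-1}(0)$ is the set of KKT points of \eqref{prob}. Our last component has the
opposite sign to that in \cite{Jin}. This affects neither $S$ nor $\dist(0,F(u))$, and it
makes $F$ monotone, since the terms containing $A$ and $B$ form a skew operator.

\begin{assumption}\label{A1}
The operators $A:\X\to\Z$ and $B:\Y\to\Z$ are bounded and linear, and $P,Q$ are bounded,
self-adjoint and positive semi-definite on $\X,\Y$. The functions $f,g$ are proper, convex
and lower semi-continuous, $S\ne\emptyset$, and $u^k=(x^k,y^k,\la^k)$, $k\ge0$,
satisfies \eqref{alg}.
\end{assumption}

For $\bar u=(\bar x,\bar y,\bar\la)\in S$ the subgradient inequality gives
\begin{equation}\label{low}
H(x,y)\ge H(\bar x,\bar y)-\ip{\bar\la}{Ax+By-c}\quad\text{for all }(x,y),
\end{equation}
so $H(\bar x,\bar y)$ is the optimal value $H_*$. Put
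\[
Gu:=(Px,\ Qy+\rho B^*By,\ \la/\rho),\qquad Nu:=(Px-\rho A^*By,\ Qy,\ \la/\rho)
\]
and $d_k:=\|\Delta u^k\|_G$. Note that $\|Nu\|\le C\|u\|_G$. The two optimality conditions and
the multiplier update in \eqref{alg} say precisely that
\begin{equation}\label{incl}
-N\Delta u^k\in F(u^k),\qquad k\ge1.
\end{equation}

\begin{lemma}\label{lem1}
Let Assumption \ref{A1} hold, let $\bar u\in S$, and set
$\Phi_k:=\|u^k-\bar u\|_G^2+\|\Delta y^k\|_Q^2$. Then $\|u^k-\bar u\|_G$ and $d_k$ are
non-increasing, and for $k\ge1$
\begin{equation}\label{desc}
d_{k+1}^2\le\Phi_k-\Phi_{k+1},\qquad k\,d_{2k}^2\le\Phi_k-\Phi_{2k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\{\hat u^k\}$ be any sequence satisfying \eqref{incl}. Write
$e^k=(e^k_x,e^k_y,e^k_\la):=u^k-\hat u^k$ and $w:=\Delta e^k$. The last component of
\eqref{incl} gives $w_\la=\rho(Ae_x^k+Be_y^k)$. Hence, by the monotonicity of $F$,
\[
0\ge\ip{Nw}{e^k}=\ip{Gw}{e^k}-\rho\ip{Bw_y}{Ae_x^k+Be_y^k}=\ip{Gw}{e^k}-\ip{Bw_y}{w_\la},
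\]
which is the same as
\begin{equation}\label{comp}
\|e^k\|_G^2+\|w\|_G^2\le\|e^{k-1}\|_G^2+2\ip{Bw_y}{w_\la}.
\end{equation}
Since $2\ip{Bw_y}{w_\la}\le\rho\|Bw_y\|^2+\|w_\la\|^2/\rho\le\|w\|_G^2$, the sequence
$\|e^k\|_G$ is non-increasing. The choices $\hat u^k=\bar u$ and $\hat u^k=u^{k+1}$ prove the
two monotonicity claims.

Next, $-B^*\la^k-Q\Delta y^k\in\partial g(y^k)$ for $k\ge1$, so the monotonicity of
$\partial g$ gives
\[
2\ip{B\Delta y^{k+1}}{\Delta\la^{k+1}}\le2\ip{Q(\Delta y^k-\Delta y^{k+1})}{\Delta y^{k+1}}
\le\|\Delta y^k\|_Q^2-\|\Delta y^{k+1}\|_Q^2 .
\]
Inserting this in \eqref{comp}, at index $k+1$ and with $\hat u^k\equiv\bar u$, gives the
first inequality in \eqref{desc}. Summing it from $k$ to $2k-1$ gives the second.
\end{proof}

Without any regularity condition we obtain the conclusions of
\cite[Theorems 2.6 and 2.7]{Jin}.

\begin{theorem}\label{thm1}
Under Assumption \ref{A1} we have $d_k=o(1/\sqrt k)$ and
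\begin{equation}\label{err}
\|Ax^k+By^k-c\|+|H(x^k,y^k)-H_*|\le Cd_k,\qquad k\ge1.
\end{equation}
Every weak cluster point $u^\dag$ of $\{u^k\}$ belongs to $S$ and satisfies
\begin{equation}\label{fejer}
\|u^k-u^\dag\|_G\le2\dist_G(u^k,S).
\end{equation}
Any other weak cluster point $u^*$ satisfies $\|u^*-u^\dag\|_G=0$.
\end{theorem}

\begin{proof}
By \eqref{desc}, $\Phi_k$ converges and so $kd_{2k}^2\to0$. As $d_k$ is non-increasing,
$d_k=o(1/\sqrt k)$. Also $\|Ax^k+By^k-c\|=\|\Delta\la^k\|/\rho\le Cd_k$. For fixed $(x,y)$, the
subgradients provided by \eqref{incl} give
\begin{equation}\label{up}
H(x^k,y^k)\le H(x,y)+\ip{\la^k}{Ax+By-c}+\ip{N\Delta u^k}{(x,y,0)-u^k}.
\end{equation}
Lemma \ref{lem1} bounds $\|x^k\|_P$, $\|y^k\|_Q$, $By^k$ and $\la^k$, hence also $Ax^k$. By the
definition of $N$, the last term in \eqref{up} is therefore at most $Cd_k$, with $C$ depending
on $(x,y)$. Taking $(x,y)=(\bar x,\bar y)$ and using \eqref{low} proves \eqref{err}.

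Along a subsequence converging weakly to $u^\dag$ we get $Ax^\dag+By^\dag=c$. Since $H$ is
weakly lower semi-continuous, \eqref{up} gives in the limit
\[
H(x^\dag,y^\dag)\le H(x,y)+\ip{\la^\dag}{A(x-x^\dag)+B(y-y^\dag)}\quad\text{for all }(x,y).
\]
Thus $u^\dag\in S$. For each $\bar u\in S$, Lemma \ref{lem1} and the weak lower
semi-continuity of $\|\cdot\|_G$ give $\|u^\dag-\bar u\|_G\le\|u^k-\bar u\|_G$, so
\eqref{fejer} follows from the triangle inequality. Finally,
$\|u^k-u^\dag\|_G^2-\|u^k-u^*\|_G^2$ converges, hence so does $\ip{u^k}{G(u^*-u^\dag)}$.
Equating its limits along the two subsequences gives $\|u^*-u^\dag\|_G=0$.
\end{proof}

We come to the first main result. Case (a) is \cite[Theorem 2.9]{Jin} and case (b) is
\cite[Theorem 2.10]{Jin}, with the corrections described in Remark \ref{rk:exp}.

\begin{theorem}\label{thm2}
Let Assumption \ref{A1} hold, let $u^\dag$ be a weak cluster point of $\{u^k\}$, and set
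$\Phi_k:=\|u^k-u^\dag\|_G^2+\|\Delta y^k\|_Q^2$. Suppose that for some $\kappa>0$ and
$\alpha\in(0,1]$ either
\begin{enumerate}
\item[(a)] $\dist(u,S)\le\kappa\,[\dist(0,F(u))]^\alpha$ on a ball about $u^\dag$ containing
all $u^k$, or
\item[(b)] $\dist_G(u^k,S)\le\kappa\|\Delta u^k\|_G^\alpha$ for all $k\ge1$.
\end{enumerate}
Then the following hold for all $k\ge1$.
\begin{enumerate}
\item[(i)] If $\alpha=1$, there is $q\in(0,1)$ such that $\Phi_{k+1}\le q^2\Phi_k$ and
\[
\|u^k-u^\dag\|_G+\|\Delta u^k\|_G+\|Ax^k+By^k-c\|+|H(x^k,y^k)-H_*|\le Cq^k.
\]
\item[(ii)] If $\alpha<1$, then $\Phi_k\le Ck^{-\frac{\alpha}{1-\alpha}}$ and
\[
\|\Delta u^k\|_G+\|Ax^k+By^k-c\|+|H(x^k,y^k)-H_*|\le Ck^{-\frac1{2(1-\alpha)}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{incl}, $\dist(0,F(u^k))\le\|N\Delta u^k\|\le Cd_k$, so (a) implies (b) with another
$\kappa$. From (b), \eqref{fejer} and $\|\Delta y^k\|_Q\le d_k\le d_1$ we get a constant
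$\gamma>0$ such that
\begin{equation}\label{eb}
\Phi_k\le\gamma d_k^{2\alpha},\qquad k\ge1.
\end{equation}
Since $u^\dag\in S$, we may use \eqref{desc}. In view of \eqref{err}, it suffices to estimate
$\Phi_k$ and $d_k$.

(i) We have $\Phi_{k+1}\le\gamma d_{k+1}^2\le\gamma(\Phi_k-\Phi_{k+1})$. Take
$q^2=\gamma/(1+\gamma)$ and note that $d_{k+1}^2\le\Phi_k$.

(ii) We have $kd_{2k}^2\le\gamma d_k^{2\alpha}$. With $\beta:=1/(1-\alpha)$ and
$t_k:=k^\beta d_k^2$ this reads
\[
t_{2k}\le2^\beta\gamma\,t_k^\alpha ,
\]
because $\beta-1=\alpha\beta$. The map $t\mapsto2^\beta\gamma t^\alpha$ sends $[0,T]$ into
itself for all large $T$, so $t_1,t_2,t_4,\dots$ is bounded. As $d_k$ is non-increasing,
$d_k^2\le Ck^{-\beta}$ for all $k\ge1$. Now \eqref{eb} gives $\Phi_k\le Ck^{-\alpha\beta}$.
\end{proof}

\begin{remark}\label{rk:exp}
The statement in \cite{Jin} includes $k=0$, where $\Delta u^0$ is undefined. In case (ii) it
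also lists $\|u^k-u^\dag\|_G$ among the quantities of order $k^{-1/(2(1-\alpha))}$. The proof
there, like ours, gives the order $k^{-\alpha/(2(1-\alpha))}$ for this quantity, and the
stronger claim is false. To see this, take $\X=\Y=\Z=\mathbb R$, $f(x)=x^4/4$, $g=0$,
$A=Q=c=0$, $B=P=\rho=1$ and $u^0=(1,0,0)$. Then $F(u)=(x^3,\la,-y)$ and $S=\{0\}$, so (a) holds
with $\alpha=1/3$. The iterates satisfy $y^k=\la^k=0$ and $x^k=(1+t)x^{k+1}$ with
$t=(x^{k+1})^2$. Hence
\[
(x^{k+1})^{-2}-(x^k)^{-2}=t^{-1}\big(1-(1+t)^{-2}\big)\le2 .
\]
Therefore $\|u^k-u^\dag\|_G=x^k\ge(2k+1)^{-1/2}$. This is not $O(k^{-3/4})$, and it matches
the bound on $\Phi_k$ in Theorem \ref{thm2}.
\end{remark}

For completeness we deduce \cite[Theorem 2.11]{Jin}, which covers the scenarios of
\cite{DeY}. The verification of (b) below is a condensed form of Jin's. An operator is called
coercive if it is bounded below, and $M(x,y):=Ax+By$.

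\begin{corollary}
Let Assumption \ref{A1} hold. Suppose that $\sigma_g>0$, that $\nabla g$ exists and is
Lipschitz on bounded sets, and that $\sigma_f>0$ or $A$ is coercive. Suppose also that
either $B^*$ is coercive, or else $\la^0=0$, $M^*$ is coercive on $(\ker M^*)^\perp$ and
$\nabla f$ exists and is Lipschitz on bounded sets. Then {\rm(b)} holds with $\alpha=1$, and
$\|u^k-u^\dag\|+|H(x^k,y^k)-H_*|\le Cq^k$ for some $u^\dag\in S$, $q\in(0,1)$ and all $k\ge1$.
\end{corollary}

\begin{proof}
Let $\bar u\in S$ and $a_k:=\|x^k-\bar x\|+\|y^k-\bar y\|$. By \eqref{incl},
\[
2\sigma_f\|x^k-\bar x\|^2+2\sigma_g\|y^k-\bar y\|^2\le-\ip{N\Delta u^k}{u^k-\bar u}.
\]
Together with $A(x^k-\bar x)=\Delta\la^k/\rho-B(y^k-\bar y)$ this gives
$a_k^2\le Cd_k(d_k+a_k+\|\la^k-\bar\la\|)$. Thus $\{u^k\}$ is bounded, and we may take for
$\bar u$ a weak cluster point $u^\dag$. The first two components of \eqref{incl} and the
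coercivity of $B^*$ or $M^*$ now give $\|\la^k-\la^\dag\|\le C(a_k+d_k)$. In the case of $M^*$
we use that $\la^0=0$ and $c\in\Ran(M)$ force $\la^k,\la^\dag\in(\ker M^*)^\perp$. Hence
$a_k\le Cd_k$ and $\|u^k-u^\dag\|\le Cd_k$, and Theorem \ref{thm2} applies.
\end{proof}

\section{\bf Proximal ADMM for linear ill-posed problems}\label{sect3}

We now study \eqref{alg2}, started from a fixed initial guess, under the hypotheses of
\cite[Theorem 3.2]{Jin}.

\begin{assumption}\label{A2}
\begin{enumerate}
\item[(i)] $A:\X\to\HH$ is bounded and linear, $Q$ is bounded, self-adjoint and positive
semi-definite on $\X$, and $\CC\subset\X$ is closed and convex.
\item[(ii)] $L$ is a closed, densely defined linear operator from $\X$ to $\Y$, and
$\|Ax\|^2+\|Lx\|^2\ge c_0\|x\|^2$ on $\dom(L)$ for some $c_0>0$.
\item[(iii)] $f:\Y\to(-\infty,\infty]$ is proper, lower semi-continuous and strongly convex.
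\item[(iv)] Problem \eqref{inv} has a solution $x^\dag$ satisfying the source condition: with
$y^\dag:=Lx^\dag$, there are $\la^\dag\in\HH$, $\mu^\dag\in\partial f(y^\dag)\cap\dom(L^*)$ and
$\nu^\dag\in\partial\iota_\CC(x^\dag)$ such that $A^*\la^\dag+L^*\mu^\dag+\nu^\dag=0$.
\end{enumerate}
\end{assumption}

The second main result concerns the error
\[
\mathcal E_k:=\|x^k-x^\dag\|+\|y^k-y^\dag\|+\|z^k-x^\dag\|.
\]

\begin{theorem}[{\cite[Theorem 3.2]{Jin}}]\label{thm3}
Let Assumption \ref{A2} hold and let $\|b^\delta-b\|\le\delta$. If $k_\delta\sim\delta^{-1}$,
then $\mathcal E_{k_\delta}=O(\delta^{1/4})$ as $\delta\to0$.
\end{theorem}

We begin by rewriting the method. Give $\W:=\HH\times\Y\times\X\times\X$ the inner product
with weights $\rho_1,\rho_2,\rho_3,1$ on its four factors, and let
\[
Kz:=(Az,\ Lz,\ z,\ Q^{1/2}z),\qquad z\in\dom(L).
\]
Since $L$ is closed, $\Ran(K)$ is closed. Let $\Pi$ be the orthogonal projection onto it and
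$\Pi^\perp:=I-\Pi$. Define
\begin{align*}
v_k&:=\big(b^\delta-b,\ y^k-y^\dag,\ x^k-x^\dag,\ Q^{1/2}(z^k-x^\dag)\big),\\
p_k&:=\big((\la^k-\la^\dag)/\rho_1,\ (\mu^k-\mu^\dag)/\rho_2,\ (\nu^k-\nu^\dag)/\rho_3,\ 0\big),
\qquad s_k:=v_k+p_k .
\end{align*}
By the source condition, the objective of the $z$-step equals
$\frac12\|K(z-x^\dag)-v_k+p_k\|^2$ up to a constant. The $z$-step and the multiplier updates
therefore read
\[
K(z^{k+1}-x^\dag)=\Pi(v_k-p_k),\qquad p_{k+1}=p_k+K(z^{k+1}-x^\dag)-v_{k+1}.
\]
Consequently, for $k\ge0$,
\begin{equation}\label{rec}
s_{k+1}=\Pi v_k+\Pi^\perp p_k,\qquad r_k:=s_k-s_{k+1}=\Pi^\perp v_k+\Pi p_k .
\end{equation}
The $y$- and $x$-steps say that
\begin{equation}\label{subg}
\mu^k\in\partial f(y^k),\qquad\nu^k\in\partial\iota_\CC(x^k),\qquad k\ge1.
\end{equation}

We need two facts about arbitrary $v=(v^{(1)},\dots,v^{(4)})$ and $p$ in $\W$:
\begin{gather}
\|v+p\|^2-\|\Pi v+\Pi^\perp p\|^2=\|\Pi^\perp v+\Pi p\|^2+2\ip vp,\label{pyth}\\
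\|v\|\le C\big(\|v^{(1)}\|+\|v^{(2)}\|+\|\Pi^\perp v\|\big).\label{coer}
\end{gather}
The first is Pythagoras' theorem. For the second, write $\Pi v=Kz$. Then
$\|Kz\|\le C(\|Az\|+\|Lz\|)$ by Assumption \ref{A2}(ii), and $Az$, $Lz$ are the first two
components of $v-\Pi^\perp v$.

Put $\epsilon:=(b^\delta-b,0,0,0)$ and $\eta_k:=\|y^k-y^\dag\|$, and let $k\ge1$. Applied to
$(v_k,p_k)$, the identity \eqref{pyth} gives
\begin{equation}\label{en1}
\|s_k\|^2-\|s_{k+1}\|^2=\|r_k\|^2+2m_k+2\ip{\epsilon}{p_k},
\end{equation}
where, by \eqref{subg},
\[
m_k:=\ip{\mu^k-\mu^\dag}{y^k-y^\dag}+\ip{\nu^k-\nu^\dag}{x^k-x^\dag}\ge2\sigma_f\eta_k^2 .
\]
Now apply it to $(\Delta v_{k+1},\Delta p_{k+1})$. The first component of $\Delta v_{k+1}$
vanishes, so \eqref{subg} and \eqref{coer} give
\begin{equation}\label{en2}
\|r_k\|^2-\|r_{k+1}\|^2\ge\|\Pi^\perp\Delta v_{k+1}\|^2+4\sigma_f\|\Delta y^{k+1}\|^2
\ge C^{-1}\|\Delta v_{k+1}\|^2 .
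\end{equation}

\begin{lemma}\label{lem2}
Let $n\ge2$ and $\theta:=(1+n\delta)/\sqrt n$. Then
\begin{enumerate}
\item[(i)] $\|s_k\|\le C\sqrt n\,\theta$ and $|\ip{\epsilon}{p_k}|\le C\theta^2$ for $1\le k\le n$;
\item[(ii)] there is $1\le j<n$ such that $m_j\le C\theta^2$ and $\|r_k\|\le C\theta$ for all $k\ge j$;
\item[(iii)] $\|v_k\|\le C(\theta+\eta_k)$ for all $k\ge j$, and $\mathcal E_n\le C(\theta+\eta_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\ip{\epsilon}{p_k}=\ip{\epsilon}{s_k}-\|\epsilon\|^2$, \eqref{en1} implies
$\|s_{k+1}\|\le\|s_k\|+2\|\epsilon\|$. Also $\|s_1\|\le\|v_0\|+\|p_0\|\le C(1+\delta)$. Hence
$\|s_k\|\le C(1+n\delta)$ and $|\ip{\epsilon}{p_k}|\le C\delta(1+n\delta)\le C\theta^2$.

(ii) Summing \eqref{en1} gives $\sum_{k=1}^{n-1}(\|r_k\|^2+2m_k)\le Cn\theta^2$. Let $j$ be
the index of a smallest term, and note that $\|r_k\|$ is non-increasing by \eqref{en2}.

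(iii) The first bound follows from \eqref{coer}, because $\delta\le\theta$ and
$\|\Pi^\perp v_k\|\le\|r_k\|$. It controls $x^n-x^\dag$ and $y^n-y^\dag$. For $z^n-x^\dag$ use
\[
K(z^n-x^\dag)=v_{n-1}-r_{n-1}=v_n-\Delta v_n-r_{n-1}
\]
and the bound $\|\Delta v_n\|\le C\|r_{n-1}\|$ from \eqref{en2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By \eqref{en1}, $s_{n+1}=s_n-r_n$ and Lemma \ref{lem2},
\[
4\sigma_f\eta_n^2\le2\|s_n\|\|r_n\|+C\theta^2\le C\sqrt n\,\theta^2 .
\]
For $n=k_\delta$ we have $\theta^2=O(\delta)$, so $\eta_n=O(\delta^{1/4})$.
Lemma \ref{lem2}(iii) completes the proof.
\end{proof}

At the index $j$ of Lemma \ref{lem2} we have the better bound $\eta_j\le C\theta$. We now show
that it persists up to the last iterate.

\begin{theorem}\label{thm4}
Let Assumption \ref{A2} hold and let $\|b^\delta-b\|\le\delta$. Then
\[
\mathcal E_n\le C\Big(\frac1{\sqrt n}+\sqrt n\,\delta\Big),\qquad n\ge2 .
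\]
In particular, $\mathcal E_{k_\delta}=O(\delta^{1/2})$ if $k_\delta\sim\delta^{-1}$.
\end{theorem}

\begin{proof}
Let $\theta$ and $j$ be as in Lemma \ref{lem2}. For $k\ge1$ put
\[
h_k:=f(y^k)-f(y^\dag)-\ip{\mu^\dag}{y^k-y^\dag}-\ip{\nu^\dag}{x^k-x^\dag},\qquad
\ell_k:=\ip{p_k}{\Pi^\perp v_k}-h_k .
\]
The subgradient inequality \eqref{sub} for $f$ and $\iota_\CC$, used at $(y^k,x^k)$ and at
$(y^\dag,x^\dag)$, gives
\begin{equation}\label{h}
\sigma_f\eta_k^2\le m_k-h_k\le m_k,\qquad h_{k+1}-h_k\ge\ip{p_k}{\Delta v_{k+1}} .
\end{equation}
Since $\ell_k=m_k-h_k+\ip{\epsilon}{p_k}-\ip{\Pi p_k}{v_k}$ and $\|\Pi p_k\|\le\|r_k\|$,
Lemma \ref{lem2} shows that $|\ell_k-(m_k-h_k)|\le C\theta(\theta+\eta_k)$ for $j\le k\le n$.
With \eqref{h} and $2\sigma_f\eta_j^2\le m_j\le C\theta^2$ this yields
\begin{equation}\label{ends}
\ell_j\le C\theta^2,\qquad\sigma_f\eta_n^2\le\ell_n+C\theta(\theta+\eta_n).
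\end{equation}

Projecting the first equation in \eqref{rec} gives $\Pi\Delta v_{k+1}=-\Pi p_{k+1}$ and
$\Pi^\perp\Delta p_{k+1}=-\Pi^\perp v_{k+1}$. Hence, by the last inequality in \eqref{h},
\begin{align*}
\ell_{k+1}-\ell_k&\le\ip{\Delta p_{k+1}}{\Pi^\perp v_{k+1}}-\ip{p_k}{\Pi\Delta v_{k+1}}\\
&=-\|\Pi^\perp v_{k+1}\|^2+\ip{\Pi p_k}{\Pi p_{k+1}} .
\end{align*}
Summing and using \eqref{en2}, we obtain
\[
\ell_n-\ell_j\le\sum_{k=j}^n\|\Pi p_k\|^2\le\|r_j\|^2+\sum_{k=j}^{n-1}\|\Delta v_{k+1}\|^2
\le C\|r_j\|^2\le C\theta^2 .
\]
Now \eqref{ends} gives $\sigma_f\eta_n^2\le C\theta(\theta+\eta_n)$. Thus $\eta_n\le C\theta$,
and $\mathcal E_n\le C\theta$ by Lemma \ref{lem2}(iii).
\end{proof}

\begin{remark}
For $L=I$, $\CC=\X$ and $f=\frac12\|\cdot\|^2$, the source condition is
$x^\dag\in\Ran(A^*)$. If $\Ran(A)$ is not closed, no method has worst-case error
$o(\delta^{1/2})$ on $\{A^*\omega:\|\omega\|\le1\}$; see \cite[Section 3.2]{EHN}. In this sense
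the rate in Theorem \ref{thm4} is order optimal.
\end{remark}

\begin{remark}
Several of the devices above are known. The recursion \eqref{rec} is that of Spingarn
\cite{Sp}, whose method is, like ADMM, an instance of Douglas--Rachford splitting \cite{EB}.
Treating a proximal term as an extra constraint is also standard; see \cite{Sun}. Increments
of Bregman distances along ADMM are summed in \cite{JJLW1} to prove convergence for exact
data, and Lagrangian values serve as Lyapunov functions for nonconvex ADMM \cite{BN}. What
produces the optimal rate here is that \eqref{en2} bounds the total increase of $\ell_k$
after step $j$ by a multiple of $\|r_j\|^2$, whatever the noise.
\end{remark}

\end{document}
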